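# On Iterated Antichain Completions of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The antichain completion $\mathcal A(P)$ is the usual way of turning a poset $P$ of patterns into a lattice. Its result is again a pattern language, so we ask how often the construction can be repeated. We show that $\mathcal A^2(P)$ is a lattice if and only if $P$ is a meet-multisemilattice containing none of three explicit posets. For every $n\ge 2$, finitely many forbidden subposets single out the meet-multisemilattices for which $\mathcal A^n(P)$ is a lattice, whereas for $n=1$ no poset is forbidden. For an arbitrary poset, we compute the first $n$ for which $\mathcal A^n(P)$ has an infinite antichain. It is the smaller of two numbers: the least distance between an ascending and a descending sequence in the incomparability graph, and a rank taken from the theory of better-quasi-orders. Consequently, all iterates are lattices if and only if $P$ is a meet-multisemilattice and each ball of its incomparability graph either is well-quasi-ordered or has a dual that is $\omega^k$-better-quasi-ordered for every finite $k$.

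## 1. Introduction

Pattern structures (Ganter and Kuznetsov 2001) extend Formal Concept Analysis to objects whose descriptions have meets. When a pattern language $P$ lacks meets, it is customary to replace it by its antichain completion $\mathcal A(P)$, whose elements are irredundant conjunctions of patterns. Belfodil, Kuznetsov, and Kaytoue (2019) linked this construction to multilattices. They showed that $P$ must be a meet-multisemilattice if $\mathcal A(P)$ is a lattice, and that even a complete lattice $P$ may have a completion that is not a lattice. The construction can therefore destroy the property it is meant to supply. This raises our question: *how many times can it be applied before that happens?*

Consider for instance the language $P$ of thresholds `value ≤ v` and `value ≥ v`, a fragment of the opening example of their paper. The elements of $\mathcal A(P)$ are formal intervals. An object made of several interval-valued parts is described in $\mathcal A^2(P)=\mathcal A(\mathcal A(P))$, and a collection of such objects is described in $\mathcal A^3(P)$. Our results give the following answers.

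| Thresholds on | $\mathcal A(P)$ | $\mathcal A^2(P)$ | $\mathcal A^3(P)$ |
|---|---|---|---|
| one integer attribute | lattice | lattice | not a lattice |
| one real attribute | lattice | not a lattice | not a lattice |
| two integer attributes | lattice | not a lattice | not a lattice |

A single completion was studied by Crampton and Loizou (2001) and by Boldi and Vigna (2016). The latter proved that $\mathcal A(P)$ is a lattice exactly when the downsets generated by antichains are closed under binary intersection. Infinite antichains in complete ordered sets and in semilattices were studied by Duffus, Pouzet, and Rival (1981) and by Lawson, Mislove, and Priestley (1985).

The effect of iteration on antichains is classical when $P$ satisfies a chain condition. If $P$ is well-quasi-ordered, so are all its iterates (Higman 1952). If the dual of $P$ is well-quasi-ordered, one meets the example of Rado (1954) and the hierarchy of better-quasi-orders (Nash-Williams 1965; Marcone 1994; Pouzet and Sauer 2006, Theorem 2.16). We assume no chain condition. A second source of infinite antichains then appears, which can take any finite number of steps to act, even in posets of width two. We prove that there is no third source.

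**Outline and Contributions.** After the preliminaries of Section 2, we proceed as follows.

1. In Section 3, we show that every poset embeds in a poset whose antichain completion is a lattice. We then characterize the meet-multisemilattices whose *second* completion is a lattice by three forbidden subposets (Theorem 3.3).
2. In Section 4, we determine for every poset the first iterate that has an infinite antichain (Theorem 4.10).
3. In Section 5, we characterize the posets all of whose iterated completions are lattices (Theorem 5.3). We also prove that, among meet-multisemilattices, finitely many forbidden subposets suffice at each level $n\ge2$ (Theorem 5.7).
4. In Section 6, we discuss what remains open.

## 2. On Posets and Their Antichains

We assume the Axiom of Choice. Subposets carry the induced order, and $P$ *contains* $F$ if some subposet of $P$ is isomorphic to $F$. We write $\mathord\downarrow S$ and $\mathord\uparrow S$ for the downset and the upset generated by $S$. The chain of natural numbers is $\omega$, its dual is $\omega^*$, and $\omega+1$ is $\omega$ with a top element added. In the disjoint sum $P\sqcup Q$, every element of $P$ is incomparable to every element of $Q$.

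### 2.1. Basic Definitions

**Definition 2.1.** An infinite sequence is **ascending** if it is strictly increasing, and **descending** if it is strictly decreasing. A poset is **FAC** if it has no infinite antichain. It has the **ACC** if it has no ascending sequence. It is **well-quasi-ordered (wqo)** if it is FAC and has no descending sequence.

We often use the following consequence of Ramsey's theorem.

**(R)** Every sequence in a FAC poset has a constant, an ascending or a descending subsequence.

Whenever we pass to a subsequence, we renumber its terms.

**Definition 2.2** (see Martínez et al. 2005)**.** A poset is a **meet-multisemilattice** if, for every nonempty finite subset $S$, each lower bound of $S$ lies below a maximal lower bound of $S$.

Every lattice is a meet-multisemilattice. So is every poset whose principal ideals have the ACC.

### 2.2. On the Antichain Completion

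It is convenient to identify an antichain with the downset it generates.

**Definition 2.3.** The **antichain completion** $\mathcal A(P)$ is the set of all $\mathord\downarrow A$, where $A$ is an antichain of $P$, ordered by inclusion. The antichain may be empty or infinite. The **generators** of $a\in\mathcal A(P)$ are its maximal elements. We put $\mathcal A^0(P)=P$ and $\mathcal A^{n+1}(P)=\mathcal A(\mathcal A^n(P))$.

Every finitely generated downset belongs to $\mathcal A(P)$, and there are no other members when $P$ is FAC. The map $p\mapsto\mathord\downarrow p$ embeds $P$ in $\mathcal A(P)$. If $P$ contains $S$, then $\mathcal A^n(P)$ contains $\mathcal A^n(S)$.

**Proposition 2.4.** *Let $P$ be a poset.*

1. *$\mathcal A(P)$ is closed under finite unions. It is a lattice if and only if it is closed under binary intersections* (Boldi and Vigna 2016, Theorems 2 and 3).
2. *If $\mathcal A(P)$ is a lattice, then $P$ is a meet-multisemilattice* (Belfodil, Kuznetsov, and Kaytoue 2019, Proposition 8.3).

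**Lemma 2.5.** *$\mathcal A(P)$ is a lattice in each of the following cases:*

1. *$P$ is a FAC meet-multisemilattice;*
2. *$\mathcal A^2(P)$ is a lattice.*

*Proof.* (1) The intersection of two members of $\mathcal A(P)$ is a finite union of sets $\mathord\downarrow p\cap\mathord\downarrow q$, and each of these belongs to $\mathcal A(P)$.

(2) By Proposition 2.4, $\mathcal A(P)$ is a meet-multisemilattice. Two of its members have the common lower bound $\emptyset$, so they have a maximal common lower bound. It is the greatest one, because common lower bounds are closed under finite unions. ∎

*Note.* Adding a new top element to $P$ only adds a new top element to each $\mathcal A^n(P)$. For $n\ge1$, this does not affect whether $\mathcal A^n(P)$ is a lattice. Once $P$ has a top, $\mathcal A^n(P)$ is a lattice exactly when every finite set of objects described in it forms a pattern structure (Belfodil, Kuznetsov, and Kaytoue 2019, Theorem 4.7).

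## 3. On the First Two Completions

### 3.1. On the First Completion

No subposet can by itself prevent the first completion from being a lattice.

**Proposition 3.1.** *Every poset $Q$ is a subposet of a poset $P$ such that $\mathcal A(P)$ is a lattice.*

*Proof.* Suppose that $R$ extends $Q$, and that $q\in Q$ and $a,b\in R$ satisfy $q<a$ and $q<b$. We can extend $R$ by a new element $m(q,a,b)$ whose set of strict lower bounds is $\mathord\downarrow q$ and whose set of strict upper bounds is $\mathord\uparrow a\cup\mathord\uparrow b$. Starting from $Q$, perform $\omega$ rounds. In each round, treat all the triples available at its start, one at a time in some well-order, and take unions at limit stages. Let $P$ be the result.

The strict upper bounds of $m=m(q,a,b)$ remain exactly $\mathord\uparrow a\cup\mathord\uparrow b$ throughout. Indeed, suppose that $m'=m(q',a',b')$ is added later. Since $m\notin Q$, induction gives
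$$m<m'\iff m<q'\iff q'\in\mathord\uparrow a\cup\mathord\uparrow b\iff m'\in\mathord\uparrow a\cup\mathord\uparrow b .$$

Let $A,B$ be antichains of $P$, and put $D=\mathord\downarrow A\cap\mathord\downarrow B$. Any element of $A\cup B$ that lies in $D$ is maximal in $D$. We show that every $y\in D$ lies below a maximal element of $D$, by induction on the stage at which $y$ appeared.

First let $y\in Q$, and choose $a\in A$ and $b\in B$ above $y$. If $y\in\{a,b\}$, then $y$ is maximal. Otherwise $y<m(y,a,b)\in D$. Either $m(y,a,b)$ is maximal in $D$, or $D$ contains $a$ or $b$, which is then a maximal element above $y$.

Now let $y=m(q,a',b')$. If $y$ is not maximal in $D$, then $D$ contains $a'$ or $b'$. This element is above $y$ and appeared earlier, so the induction hypothesis applies.

Thus $D\in\mathcal A(P)$, and Proposition 2.4 concludes the proof. ∎

### 3.2. On the Second Completion

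The second completion behaves quite differently. We first need a lemma.

**Lemma 3.2.** *Let $P$ be FAC, and let $a_0,a_1,\dots$ be pairwise incomparable members of $\mathcal A(P)$. After passing to a subsequence, there is a descending sequence $(x_n)$ in $P$ with $x_i\in a_i\setminus a_j$ whenever $i<j$.*

*Proof.* One of the finitely many generators of $a_0$ is missing from infinitely many later terms. Call it $x_0$, discard the later terms that contain it, and repeat with the next remaining term. This gives $x_i\in a_i\setminus a_j$ for $i<j$, and in particular $x_i\not\le x_j$. By (R), there is a descending subsequence. ∎

**Theorem 3.3.** *For any poset $P$, the poset $\mathcal A^2(P)$ is a lattice if and only if $P$ is a meet-multisemilattice containing none of*
$$F_1=\text{a countably infinite antichain},\qquad F_2=(\omega+1)\sqcup\omega^*,\qquad F_3=\omega\sqcup\omega^*\sqcup\omega^* .$$

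*Proof.* Put $L=\mathcal A(P)$.

($\Rightarrow$) By Lemma 2.5 and Proposition 2.4, $P$ is a meet-multisemilattice and $L$ is closed under binary unions and intersections. Suppose that $P$ contains one of the three posets. Choose sequences $(x_n)$, $(y_n)$, $(z_n)$, with ranges $X,Y,Z$, as follows.

- For $F_1$, they enumerate three disjoint infinite subsets of the antichain.
- For $F_2$, $(x_n)$ is the chain $\omega^*$, $(z_n)$ is the initial $\omega$ of the chain $\omega+1$, and every $y_n$ is the top $t$ of that chain.
- For $F_3$, $(x_n)$ and $(y_n)$ are the two chains $\omega^*$, and $(z_n)$ is the chain $\omega$.

In each case $\mathord\downarrow X$ and $\mathord\downarrow Y$ belong to $L$. Hence so do
$$c_n=(\mathord\downarrow X\cap\mathord\downarrow Y)\cup\mathord\downarrow\{z_0,\dots,z_n\},\qquad a_n=c_n\cup\mathord\downarrow x_n,\qquad b_n=c_n\cup\mathord\downarrow y_n .$$
For $i<j$ we have $z_j\in c_j\setminus a_i$ and $x_i\in a_i\setminus a_j$. Thus $(c_n)$ is ascending, and the $a_n$ form an antichain of $L$. The $b_n$ also form an antichain: for $F_1$ and $F_3$ by symmetry, and for $F_2$ because they all equal $\mathord\downarrow t$.

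Moreover, $c_n\subseteq a_n\cap b_n$ and $a_i\cap b_j\subseteq c_{\max(i,j)}$. So the downsets of $L$ generated by our two antichains intersect in the downset generated by the $c_n$. This downset is nonempty and has no maximal element. By Proposition 2.4, $\mathcal A(L)$ is not a lattice, a contradiction.

($\Leftarrow$) By Lemma 2.5, $L$ is a lattice. Let $A,B$ be antichains of $L$. The intersection of the downsets they generate is generated by $M=\{a\cap b\mid a\in A,\ b\in B\}$. It suffices to show that $M$ has the ACC, since this intersection is then generated by the maximal elements of $M$.

Suppose that $c_n=a_n\cap b_n$ is ascending, with $a_n\in A$ and $b_n\in B$. Choose $z_n\in c_{n+1}\setminus c_n$. Then $z_i\notin c_i$, while $z_i\in c_j$ for $i<j$. Hence $z_j\not\le z_i$ for $i<j$. By passing to subsequences, and exchanging $A$ and $B$ if necessary, we may assume the following.

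- The sequence $(z_n)$ is ascending, and $z_n\notin a_n$ for all $n$.
- Each of $(a_n)$ and $(b_n)$ is constant or injective.
- If $(a_n)$ is injective, it has a sequence $(x_n)$ as in Lemma 3.2. If $(b_n)$ is injective, it has such a sequence $(y_n)$.

Since $z_0\in a_1\setminus a_0$, the sequence $(a_n)$ is injective. No $x_j$ belongs to any $c_m$, because $c_m\subseteq a_N$ for all $N\ge m$. Every $x_j$ lies in $a_0$, and no $z_i$ does. Consequently,
$$x_j\notin b_0,\quad\text{and } x_j \text{ is incomparable to } z_i,\qquad\text{for all } i,j. \tag{1}$$

*Case 1: every $z_i$ lies in $b_0$.* One of the finitely many generators of $b_0$, say $t$, is above all the $z_i$. By (1), $t$ is incomparable to every $x_j$. So $P$ contains $F_2$.

*Case 2: some $z_m$ lies outside $b_0$.* Then $(b_n)$ is injective, since $z_m\in b_{m+1}$. The argument for (1) shows that every $y_j$ lies in $b_0\setminus a_0$ and is incomparable to every $z_i$ with $i\ge m$. Every $x_j$ lies in $a_0\setminus b_0$, so it is incomparable to every $y_i$. So $P$ contains $F_3$.

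Both cases contradict the hypothesis. ∎

**Example 3.4.** A disjoint sum of chains is a meet-multisemilattice. The thresholds on one integer attribute form $\mathbb Z\sqcup\mathbb Z$, which contains no $F_i$. The thresholds on one real attribute contain $F_2$, and those on two integer attributes contain $F_3$. Words under the substring order, over at least two letters, contain the infinite antichain $\{ba^nb\mid n\ge1\}$.

**Corollary 3.5.** *For $n\ge2$, $\mathcal A^n(P)$ is a lattice if and only if $P$ is a meet-multisemilattice and $\mathcal A^{n-2}(P)$ contains none of $F_1,F_2,F_3$.*

*Proof.* Necessity follows from Theorem 3.3, Lemma 2.5(2) and Proposition 2.4. Conversely, the hypothesis implies that $\mathcal A^j(P)$ is FAC for all $j\le n-2$. By Lemma 2.5(1) and induction, these posets are meet-multisemilattices. Now apply Theorem 3.3 to $\mathcal A^{n-2}(P)$. ∎

## 4. From Chains to Infinite Antichains

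Corollary 3.5 leads us to ask when an infinite antichain first appears. In this section, the minimum of an empty set of integers is $\infty$.

**Definition 4.1.** We denote by $r(P)$ the least $k\ge0$ such that $\mathcal A^k(P)$ has an infinite antichain.

We will express $r(P)$ through two invariants that are read in $P$ itself.

### 4.1. On Distances in the Incomparability Graph

**Definition 4.2.** The **incomparability graph** of $P$ joins any two incomparable elements. Its graph distance is denoted by $d$, and may be infinite. A **ball** is a subposet $\{q\mid d(p,q)\le l\}$ with $p\in P$ and $l\in\mathbb N$.

A **walk** of length $l\ge1$ is a sequence $p_0,\dots,p_l$ with $p_i\not\le p_{i+1}$ for all $i<l$. We write $p\leadsto_k q$ if there is a walk of length at most $k$ from $p$ to $q$.

The next lemma is elementary. Related facts on paths in incomparability graphs are used by Abraham and Pouzet (2023).

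**Lemma 4.3.** *Let $k\ge1$.*

1. *If $p\leadsto_kq$, $p\le p'$ and $q'\le q$, then $p'\leadsto_kq'$.*
2. *For $p\ne q$, we have $d(p,q)\le k$ if and only if $p\leadsto_kq$ and $q\leadsto_kp$.*

*Proof.* (1) Replace the two ends of the walk by $p'$ and $q'$.

(2) A path in the graph is a walk in both directions. For the converse, we may assume that $p<q$. Take a shortest walk $p_0,\dots,p_l$ from $p$ to $q$; then $l\ge2$. Suppose that $p_i>p_{i+1}$ for some $i$. If $i\ge1$, then $p_{i-1}\not\le p_{i+1}$, so $p_i$ can be deleted. If $i=0$, then $p_0\not\le p_2$, so $p_1$ can be deleted. Hence consecutive terms are incomparable, and $d(p,q)\le l$. ∎

**Definition 4.4.** We denote by $\mu(P)$ the least $k\ge1$ for which $P$ has an ascending sequence $(z_n)$ and a descending sequence $(x_n)$ with $d(z_n,x_n)\le k$ for all $n$.

After dropping finitely many terms of such sequences, we have $z_n\neq x_n$ for all $n$. Applying Lemma 4.3 to $z_0\leadsto_kx_0$ and to $x_N\leadsto_kz_N$ for large $N$ then gives
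$$z_i\leadsto_kx_j\quad\text{and}\quad x_j\leadsto_kz_i\qquad\text{for all } i,j .$$
Thus $\mu(P)=1$ if and only if $P$ contains $\omega\sqcup\omega^*$. Also, $\mu(P)$ is finite if and only if some ball contains both an ascending and a descending sequence.

Each completion brings the two kinds of sequences closer together.

**Lemma 4.5.** *Let $P$ be FAC, with $k=\mu(P)$ finite. If $k=1$, then $\mathcal A(P)$ has an infinite antichain. If $k\ge2$, then $\mu(\mathcal A(P))\le k-1$.*

*Proof.* If $(z_n)$ and $(x_n)$ form $\omega\sqcup\omega^*$, the sets $\mathord\downarrow\{z_n,x_n\}$ are pairwise incomparable.

Now let $k\ge2$, and take sequences as in Definition 4.4. Since $\mu(P)\neq1$, we may pass to a subsequence for which one of the following cases holds.

*Case 1: $z_n<x_n$ for all $n$.* Take a path $z_0=p_0,p_1,\dots,p_l=x_0$ in the incomparability graph, with $2\le l\le k$. Put $a_n=\mathord\downarrow\{z_n,p_1\}$. Since $z_0\not\le p_1$, no $z_n$ and no $x_n$ lies below $p_1$. Hence $(a_n)$ is ascending and $\mathord\downarrow x_n\not\subseteq a_n$. Moreover, $a_n,\mathord\downarrow p_2,\dots,\mathord\downarrow p_l$ is a walk of length $l-1$ ending at $\mathord\downarrow x_0$. By Lemma 4.3, $d(a_n,\mathord\downarrow x_n)\le k-1$.

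*Case 2: $x_n<z_n$ for all $n$.* For each $n$, take a path of length at most $k$ from $x_n$ to $z_n$ in the incomparability graph. Let $v_n$ be its second vertex. By (R), we may assume that $(v_n)$ is constant, ascending or descending. It is not ascending, since $d(v_n,x_n)=1$ and $\mu(P)\ne1$.

As $x_n\not\le v_n$, the sequence $b_n=\mathord\downarrow\{x_n,v_n\}$ is descending and $\mathord\downarrow z_n\not\subseteq b_n$. The principal ideals of the vertices after $v_n$ give a walk of length at most $k-1$ from $b_n$ to $\mathord\downarrow z_n$. Hence $d(\mathord\downarrow z_n,b_n)\le k-1$. ∎

### 4.2. On Arrays

For $k\ge1$, let $[\mathbb N]^k$ be the set of strictly increasing $k$-tuples of natural numbers. A map $f:[\mathbb N]^k\to Q$ is *bad* if $f(s_0,\dots,s_{k-1})\not\le f(s_1,\dots,s_k)$ whenever $s_0<\dots<s_k$. The poset $Q$ is *$\omega^k$-better-quasi-ordered* ($\omega^k$-bqo) if there is no such map. This is the standard form, for finite $k$, of the definition by barriers in Pouzet and Sauer (2006).

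**Definition 4.6.** A **$k$-array** in $P$ is a map $f:[\mathbb N]^k\to P$ whose image has the ACC and which satisfies
$$f(s_1,\dots,s_k)\not\le f(s_0,\dots,s_{k-1})\qquad\text{whenever } s_0<\dots<s_k .$$
We denote by $\rho(P)$ the least $k\ge0$ such that $P$ has a $(k+1)$-array.

Arrays are bad maps into the dual of $P$, subject to a chain condition. In particular, the dual of $P$ is $\omega^k$-bqo for all $k\ge1$ if and only if $P$ has the ACC and has no array.

**Example 4.7.** By (R), $\rho(P)=0$ if and only if $P$ has an infinite antichain.

Rado's wqo is $[\mathbb N]^2$, where $(i,j)\le(i',j')$ if either $i=i'$ and $j\le j'$, or $j<i'$. Its dual has $\rho=1$, since the identity map is a $2$-array.

A finite union of chains has $\rho=\infty$. Indeed, by Ramsey's theorem a $k$-array could be assumed to take its values in one chain. Then $f(0,\dots,k-1)<f(1,\dots,k)<\cdots$ would violate the ACC.

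The next lemma is a form of a classical step in bqo theory.

**Lemma 4.8.** *If $P$ is FAC and has a $(k+1)$-array, where $k\ge1$, then $\mathcal A(P)$ has a $k$-array.*

*Proof.* Let $f$ be the array and $S$ its image. The poset $\mathcal A(S)$ has the ACC. Otherwise, an ascending sequence $(c_n)$ would give elements $z_n\in c_{n+1}\setminus c_n$ with $z_j\not\le z_i$ for $i<j$, and (R) would give an ascending sequence in $S$.

Define $h:[\mathbb N]^k\to\mathcal A(S)$ by
$$h(s_1,\dots,s_k)=\mathord\downarrow\{f(i,s_1,\dots,s_k)\mid i<s_1\}.$$
The element $f(s_0,\dots,s_k)$ lies in $h(s_1,\dots,s_k)$ but not in $h(s_0,\dots,s_{k-1})$. So $h$ is a $k$-array in $\mathcal A(S)$, which embeds in $\mathcal A(P)$. ∎

### 4.3. Linking Infinite Antichains to Distances and Arrays

We now show that these two mechanisms account for all infinite antichains. The proof begins by repeatedly choosing witnesses of non-inclusion. This device is standard in bqo theory, and it also underlies the relation between iterated downset lattices and iterated arc graphs (Poljak and Rödl 1981; Rorabaugh et al. 2016). The exact bound then comes from the finiteness of the sets of generators.

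**Lemma 4.9.** *Suppose that $k=r(P)$ satisfies $1\le k<\infty$. Then $\mu(P)\le k$, or some ball of $P$ contains both a descending sequence and a $(k+1)$-array.*

*Proof.* Call a finite sequence of natural numbers a *word* if its consecutive letters are distinct. For $0\le j\le k$, we assign to each word of length $j+1$ an element of $\mathcal A^{k-j}(P)$, in such a way that
$$g(i_0\dots i_j)\not\le g(i_1\dots i_{j+1})\qquad\text{for every word } i_0\dots i_{j+1}. \tag{2}$$
For $j=0$, let $g(0),g(1),\dots$ be pairwise incomparable in $\mathcal A^k(P)$. For $j\ge1$, let $g(i_0\dots i_j)$ be a generator of $g(i_0\dots i_{j-1})$ that does not belong to $g(i_1\dots i_j)$. Such a generator exists by (2) for $j-1$. Since $g(i_1\dots i_{j+1})$ belongs to the downset $g(i_1\dots i_j)$, property (2) holds for $j$.

From now on, consider $g$ only on words of length $k+1$, where its values lie in $P$. It has two properties.

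- **(a)** On the words with a given first letter, $g$ takes finitely many values. This is because $P,\dots,\mathcal A^{k-1}(P)$ are FAC.
- **(b)** A word of length $k+1+l$, with $l\ge1$, yields a walk of length $l$: apply $g$ to its successive factors of length $k+1$.

Fix the least letter. By (a) and Ramsey's theorem, we can keep infinitely many larger letters so that $g$ is constant on the increasing words that begin with the fixed letter. Repeat this with the next remaining letter, and so on. After renumbering the letters,
$$g(i\,i_1\dots i_k)=x_i\qquad\text{whenever } i<i_1<\dots<i_k ,$$
for some sequence $(x_i)$. By (2), $x_i\not\le x_j$ for $i<j$. By (R), after discarding further letters and renumbering, we may assume that $(x_i)$ is descending.

Let $S$ be the image of $g$ on the remaining words. Any two words of length $k+1$ can be joined into one word by inserting a letter between them. By (b) and Lemma 4.3, any two elements of $S$ are at distance at most $k+2$. So $S$ lies in a ball, and it contains $(x_i)$. If $S$ has the ACC, then $f(s_0,\dots,s_k)=g(s_k\dots s_0)$ is a $(k+1)$-array by (2), and we are done.

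Otherwise, let $z_n=g(u_n)$ be an ascending sequence in $S$. Let $h$ be the last letter of $u_0$. The word
$$u_0\,(h+1)\dots(h+k)$$
yields a walk of length $k$ from $z_0$ to $x_h$. By Lemma 4.3, $z_n\leadsto_kx_i$ for all $n$ and all $i\ge h$.

By (a), the first letters of the words $u_n$ tend to infinity. Choose $n_h<n_{h+1}<\cdots$ such that the first letter of $u_{n_i}$ is at least $i+k$. The word
$$i\,(i+1)\dots(i+k-1)\,u_{n_i}$$
yields a walk of length $k$ from $x_i$ to $z_{n_i}$. Hence $d(z_{n_i},x_i)\le k$ for all $i\ge h$, and $\mu(P)\le k$. ∎

**Theorem 4.10.** *For every poset $P$,*
$$r(P)=\min\{\mu(P),\rho(P)\}.$$

*Proof.* If $P$ is not FAC, both sides are $0$. If $P$ is FAC, then $r(P)=1+r(\mathcal A(P))$. When the right-hand side of the formula is finite, induction on its value, using Lemmas 4.5 and 4.8, therefore gives the inequality $\le$. When $r(P)$ is finite, Lemma 4.9 gives the inequality $\ge$. ∎

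## 5. On Higher Completions

### 5.1. On the First Failure

**Corollary 5.1.** *Let $P$ be a meet-multisemilattice, and put $r=\min\{\mu(P),\rho(P)\}$. For an integer $n\geq 1$, the poset $\mathcal A^n(P)$ is a lattice if $n\le r$, and is not a lattice if $n\ge r+2$.*

*Proof.* By Theorem 4.10, $r=r(P)$. The first assertion follows by induction from Lemma 2.5(1), and the second from Corollary 3.5. ∎

The three threshold languages of the introduction have $\mu=1$ and $\rho=\infty$. Together with Example 3.4, this proves the table given there. It also shows that both outcomes occur at the remaining level $n=r+1$.

**Example 5.2.** For every $k\ge1$, there is a poset $P_k$ of width two such that, for $n\ge1$, $\mathcal A^n(P_k)$ is a lattice exactly when $n\le k$.

Let $P_k$ be the union of disjoint chains $C_0,\dots,C_k$, where $C_0\cong\omega^*$, $C_k\cong\omega+1$, and the other chains are singletons. Put $C_i$ entirely below $C_j$ when $j\ge i+2$, and leave consecutive chains incomparable. A nonempty finite subset either lies in $C_k$ or has an element whose principal ideal has the ACC. Hence $P_k$ is a meet-multisemilattice.

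Ascending sequences eventually lie in $C_k$, and descending sequences eventually lie in $C_0$. So $\mu(P_k)=k$, while $\rho(P_k)=\infty$ by Example 4.7. Thus the first $k$ completions are lattices.

For $k\ge2$, write $C_1=\{p\}$. The sets $\mathord\downarrow\{x,p\}$ for $x\in C_0$, together with the sets $\mathord\downarrow q$ for $q\in C_2\cup\dots\cup C_k$, form a copy of $P_{k-1}$ in $\mathcal A(P_k)$. Hence $\mathcal A^{k-1}(P_k)$ contains $P_1=F_2$. By Corollary 3.5, no later completion than the $k$-th is a lattice.

### 5.2. On Languages That Can Be Completed Indefinitely

**Theorem 5.3.** *For any poset $P$, the following properties are equivalent:*

1. *$\mathcal A^n(P)$ is FAC for every $n\ge0$.*
2. *Each ball of $P$ either is wqo or has a dual that is $\omega^k$-bqo for every finite $k\ge1$.*

*Moreover, $\mathcal A^n(P)$ is a lattice for every $n\ge1$ if and only if $P$ is a meet-multisemilattice with these properties.*

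*Proof.* ($1\Rightarrow2$) By Theorem 4.10, $\mu(P)=\rho(P)=\infty$. So a ball is FAC, has no array, and does not contain both an ascending and a descending sequence. If it has no descending sequence, it is wqo. Otherwise it has the ACC and no array, which is the second alternative.

($2\Rightarrow1$) An antichain lies in a ball of radius one, and balls of either kind are FAC. Hence $r(P)\ge1$. A ball containing a descending sequence must be of the second kind, so it contains neither an ascending sequence nor an array. Therefore $\mu(P)=\infty$, and Lemma 4.9 shows that $r(P)$ cannot be finite.

The last assertion follows from Proposition 2.4 and Corollary 5.1. ∎

**Example 5.4.** Words over a finite alphabet, under the subsequence order, are wqo (Higman 1952) and have finite principal ideals. All their iterated completions are lattices, in contrast with the substring order of Example 3.4.

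The condition of Theorem 5.3 is only local. Order $\mathbb Z$ by putting $i$ strictly below $j$ when $j\ge i+2$. The incomparability graph is connected, and neither this poset nor its dual is wqo. However, its balls are finite and its principal ideals have the ACC, so all its iterated completions are lattices.

### 5.3. On Forbidden Subposets

Corollary 3.5 forbids three subposets of $\mathcal A^{n-2}(P)$. To turn them into finitely many subposets of $P$, we show that a bounded number of sequences in $P$ is enough to produce $F_2$ or $F_3$.

**Definition 5.5.** A **thread** in $P$ is an order-preserving map $u$ from one of $\omega$, $\omega+1$, $\omega^*$ into $P$. It need not be injective. Its domain is its **type**. Its terms are $u_i$ for $i\in\mathbb N$, together with $u_\infty$ if the type is $\omega+1$. A **restriction** of a finite family of threads keeps a common infinite set of finite indices, and keeps the index $\infty$ where present.

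A finite family $(u^a)$ is **homogeneous** if the truth of $u^a_i\le u^b_j$ depends only on $a$ and $b$, on the numerical order of $i$ and $j$, and on which of $i,j$ equal $\infty$.

A family $(\tilde u^a)$, possibly in another poset, **imitates** $(u^a)$ if corresponding threads have the same type and
$$u^a_i\not\le u^b_j\ \Longrightarrow\ \tilde u^a_i\not\le\tilde u^b_j\qquad\text{for all } a,b,j \text{ and all finite } i .$$

By Ramsey's theorem, every finite family has a homogeneous restriction. For fixed $N$, the terms of a homogeneous family of at most $N$ threads form one of finitely many posets, up to isomorphism.

Suppose that a family enumerates the chains of $F_2$, of $F_3$ or of $\omega\sqcup\omega^*$. Then any imitation of one of its restrictions enumerates a copy of the same poset. Indeed, the required non-inequalities with a term $\tilde u^a_\infty$ on the left follow from those with the terms $\tilde u^a_i$ on the left.

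**Lemma 5.6.** *Let $k\le r(P)$ be finite, and consider a family of $m$ threads in $\mathcal A^k(P)$. Some restriction of it is imitated by a family in $\mathcal A^k(S)$, where $S\subseteq P$ is the set of terms of a homogeneous family of at most $m^{2^k}$ threads.*

*Proof.* We use induction on $k$. For $k=0$, take a homogeneous restriction.

Let $k\ge1$, and call the family $(u^a)$. The poset $R=\mathcal A^{k-1}(P)$ is FAC, so the terms are finitely generated downsets of $R$. After discarding finitely many indices, each thread either has no empty term or has only empty terms at finite indices. Call the threads of the first kind *proper*. We imitate the others by the constant thread $\emptyset$. This is valid provided that the imitations of the proper threads have no empty term, as will be the case.

Fix proper threads $u^a$ and $u^b$, possibly equal. For each finite $i$, choose a generator $w_i$ of $u^a_i$ such that
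$$w_i\notin u^b_j\qquad\text{for every } j \text{ with } u^a_i\not\subseteq u^b_j . \tag{3}$$
This is possible because these sets $u^b_j$ form a chain: if each of the finitely many generators belonged to one of them, then one of them would contain $u^a_i$.

By (R), restrict the family so that $(w_i)$ is constant, ascending or descending. We turn $(w_i)$ into a thread of the same type as $u^a$.

- If the type is $\omega^*$, then $(w_i)$ is not ascending, because $w_1\in u^a_0$ and $w_0$ is maximal in $u^a_0$. No change is needed.
- If the type is $\omega$ or $\omega+1$ and $(w_i)$ is descending, replace every $w_i$ by $w_0$. This preserves both $w_i\in u^a_i$ and (3).
- If the type is $\omega+1$, also choose a generator $w_\infty$ of $u^a_\infty$ above all the $w_i$. One exists because the $w_i$ form a chain in this finitely generated downset.

We obtain a thread $w^{ab}$ in $R$ that satisfies (3), with $w^{ab}_i\in u^a_i$ at every index. These properties survive further restrictions, so we can treat all pairs $(a,b)$ in turn. For finite $i$, we then have
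$$u^a_i\not\subseteq u^b_j\ \Longrightarrow\ w^{ab}_i\not\le w^{bc}_j\quad\text{for every proper } u^c . \tag{4}$$

Apply the induction hypothesis to the at most $m^2$ threads $w^{ab}$. It gives a set $S$ formed from at most $(m^2)^{2^{k-1}}=m^{2^k}$ threads and, after a further restriction, an imitation $(\tilde w^{ab})$ in $\mathcal A^{k-1}(S)$. For each proper $u^a$, put
$$\tilde u^a_i=\mathord\downarrow\{\tilde w^{ac}_i\mid u^c\text{ proper}\}\in\mathcal A^k(S).$$
This is a thread of the right type, with no empty term. If $i$ is finite and $u^a_i\not\subseteq u^b_j$, then (4) gives $\tilde w^{ab}_i\in\tilde u^a_i\setminus\tilde u^b_j$. So $(\tilde u^a)$ is the required imitation. ∎

**Theorem 5.7.** *For every $n\ge2$ there is a finite set $\mathcal F_n$ of countable posets with the following property. For any poset $P$, $\mathcal A^n(P)$ is a lattice if and only if $P$ is a meet-multisemilattice containing no member of $\mathcal F_n$.*

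*Proof.* Put $k=n-2$. Call a poset $S$ *obstructed* if $\mathcal A^k(S)$ contains $F_1$, $F_2$ or $F_3$. A poset is obstructed whenever it contains an obstructed poset, and $S$ is obstructed whenever $r(S)\le k$.

Call an array $f$ *homogeneous* if the truth of $f(s)\le f(t)$ depends only on the relative order of the entries of $s$ and $t$. By Ramsey's theorem, every array becomes homogeneous on some infinite subset of $\mathbb N$.

Consider the images of homogeneous $j$-arrays with $j\le k+1$, and the sets of terms of homogeneous families of at most $3^{2^k}$ threads. Up to isomorphism, these form a finite set of countable posets. Let $\mathcal F_n$ consist of its obstructed members. By Corollary 3.5, it suffices to show that every obstructed poset $P$ contains a member of $\mathcal F_n$. Put $r=r(P)$. By Theorem 4.10, one of the following cases holds.

- *$r>k$.* Then $\mathcal A^k(P)$ contains $F_2$ or $F_3$. Lemma 5.6 gives a subposet $S\subseteq P$ such that $\mathcal A^k(S)$ contains the same poset.
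- *$r=\rho(P)\le k$.* Let $S$ be the image of a homogeneous $(r+1)$-array in $P$. Then $r(S)\le r$ by Theorem 4.10.
- *$r=\mu(P)\le k$.* Repeated use of Lemma 4.5 shows that $\mathcal A^{r-1}(P)$ contains $\omega\sqcup\omega^*$. Lemma 5.6 gives a subposet $S\subseteq P$ such that $\mathcal A^{r-1}(S)$ contains $\omega\sqcup\omega^*$. Then $r(S)\le r$ by Lemma 4.5.

In each case $S$ is obstructed and is of one of the two kinds considered above. Hence it is isomorphic to a member of $\mathcal F_n$. ∎

*Note.* The statement fails for $n=1$, even if infinitely many forbidden posets are allowed. By Proposition 3.1, the forbidden set would have to be empty. Yet there are complete lattices whose antichain completion is not a lattice (Belfodil, Kuznetsov, and Kaytoue 2019, Section 8).

## 6. Conclusion and Discussion

We have studied how often the antichain completion of a pattern language can be repeated. Among meet-multisemilattices, the lattice property is governed by finitely many forbidden subposets from the second step on, and by three explicit ones at the second step. For every poset, the first infinite antichain appears at step $\min\{\mu(P),\rho(P)\}$, and never appears if this number is infinite. For a meet-multisemilattice, the first completion that is not a lattice comes one or two steps after the first infinite antichain. Failure can be delayed arbitrarily long in width two, and its absence is characterized by a condition on the balls of the incomparability graph.

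For $n\ge3$, we have proved that $\mathcal F_n$ can be chosen finite, but we have not listed its members. The bound in Lemma 5.6 is doubly exponential, and we have no reason to think it is sharp. Finding a smallest $\mathcal F_3$, and the growth with $n$ of the least possible size of $\mathcal F_n$, are the natural next problems.
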